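# On the sharp growth of max root functions at a minimizer of the generator

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max polynomial root functions; Gauss–Lucas theorem; Gap polynomials; Root radius; Subderivative; Subdifferential regularity

## Abstract

In 2012, Burke and Eaton computed subderivatives and proved subdifferential regularity for a class of max polynomial root functions, assuming that no active root is a stationary point of the generator. We study how far this assumption can be removed. Our main result is a sharp lower bound. If the roots of $z^n+az^{n-k}+(\text{lower terms})$ lie in a convex set that is invariant under rotation by $2\pi/k$, then so do the roots of $z^k+a/\lfloor n/k\rfloor$. The constant is optimal for all $1\le k\le n$, and for a disk it solves an extremal problem of Landau–Montel type. The bound gives the exact subderivative at a minimizer of a convex generator whose leading term is positive, homogeneous of degree $k\le n$, and invariant under this rotation. For $n\ge2$ and a positive leading term of degree $\alpha>1$, symmetric or not, regularity holds there if and only if $\alpha<2$.

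## 1. Introduction

Let $\mathcal M_1^n$ be the affine space of monic complex polynomials $p=z^n+\sum_{j=1}^n a_jz^{n-j}$. A convex function $f$ on $\mathbb C$ generates the max root function

$$\mathbf f(p)=\max\{f(\lambda)\mid p(\lambda)=0\}.$$

The generators $\operatorname{Re}z$ and $|z|$ give the abscissa and the radius $\mathbf r$, which measure the stability of linear systems. Burke and Overton [1] proved that the abscissa is subdifferentially regular. Burke, Lewis and Overton [2] used the Gauss–Lucas theorem to compute subderivatives at $(z-\lambda_0)^n$ for more general generators. Burke and Eaton [3] passed to arbitrary polynomials and proved regularity when $f$ is quadratic or has a positive definite Hessian at the active roots. They later carried the theory over to matrices [4].

The subderivative formulas and the regularity theorem of [3] require $\partial f(\lambda)\ne\{0\}$ at each active root $\lambda$; see [3, Remark 1]. This excludes, for example, the function $\frac12\mathbf r^2$ of [3, Section 7] at its minimizer $z^n$. At such a point, rescaling the roots turns the computation of the subderivative into a global minimization over the gap polynomials

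$$\mathcal G^{n,k}(a)=\{p\in\mathcal M_1^n\mid a_1=\dots=a_{k-1}=0,\ a_k=a\},\qquad 1\le k\le n.$$

Call a set or a function *$k$-symmetric* if it is invariant under $z\mapsto e^{2\pi\mathrm i/k}z$. We prove that, for every convex $k$-symmetric $f$,

$$\min_{p\in\mathcal G^{n,k}(a)}\mathbf f(p)=f\Big(\sqrt[k]{-a/\lfloor n/k\rfloor}\Big). \tag{1}$$

Applying the Gauss–Lucas theorem to $p^{(n-k)}$, as in [2], gives a lower bound with $\binom nk$ in place of $\lfloor n/k\rfloor$. For the radius, Newton's identities give the classical constant $n/k$, which is attained when $k$ divides $n$. This bound belongs to the circle of Landau–Montel problems [5,6]. The cases $k=2$ and $n<2k$ of (1) for the radius are also elementary, and we do not claim them as new. We have not found the general case in the literature, even for the radius.

Problem (1) is a root optimization problem with $k$ affine constraints. For the radius and the abscissa, the case of one constraint is solved in [7]. For the radius under $k$ constraints, it is shown in [8] that some minimizer has at most $k-1$ inactive roots. A count of this kind is one step in our proof. The main device is to replace the constraints by a max–min problem whose optimality conditions force every boundary root to be a $k$th root of unity. The integer part in (1) then comes from the integrality of multiplicities.

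In Section 2 we construct the test functions that define the max–min problem. In Section 3 we solve that problem and prove (1). Section 4 derives the exact growth of $\mathbf f$ at a minimizer, together with the subderivative and the regular subdifferential. In particular, for $n\ge2$ the subderivative formula of [3] extends to nondegenerate stationary points exactly when $n$ is even. Section 5 shows that the regularity theorem does not extend to these points for any $n\ge 2$. Section 6 specializes to the radius.

Our terminology follows [9]. For a continuous function $h$ on a Euclidean space, the subderivative and the regular subdifferential are

$$\mathrm dh(x)(v)=\liminf_{t\downarrow0,\ v'\to v}\frac{h(x+tv')-h(x)}t,\qquad \hat\partial h(x)=\{\mu\mid\langle\mu,v\rangle\le \mathrm dh(x)(v)\ \ \forall v\}.$$

The subdifferential $\partial h(x)$ consists of the limits of sequences $\mu^\nu\in\hat\partial h(x^\nu)$ with $x^\nu\to x$. The horizon subdifferential $\partial^\infty h(x)$ consists of the limits of $\varepsilon_\nu\mu^\nu$ for such sequences, with $\varepsilon_\nu\downarrow0$. When $\hat\partial h(x)\neq\emptyset$, regularity at $x$ means that $\partial h(x)=\hat\partial h(x)$ and that $\partial^\infty h(x)$ is the recession cone of this set.

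We regard $\mathbf f$ as a function on $\mathcal M_1^n$ and use $\langle\mu,v\rangle=\operatorname{Re}\mu^*v$ on $\mathbb C^n$. Sums over roots count multiplicity, and $s_l(p)=\sum_{p(\lambda)=0}\lambda^l$.

## 2. Harmonic test functions

Throughout this section $k\ge2$ and $|\gamma|<\pi/k$. Let $\Omega$ be the set of $k$th roots of unity, and put

$$\Pi=\operatorname{conv}\Omega,\qquad K_\gamma=\{z\mid \operatorname{Re}(e^{-\mathrm i\gamma}\bar\zeta z)\le\cos\gamma\ \ \forall\zeta\in\Omega\}.$$

The set $K_\gamma$ is a strip when $k=2$ and a regular $k$-gon otherwise. The restriction on $\gamma$ gives

$$\operatorname{Re}\big(e^{-\mathrm i\gamma}(1-\zeta)\big)>0\qquad\text{for }\zeta\in\Omega\setminus\{1\}. \tag{2}$$

Hence each point of $\Omega$ lies on exactly one side of $K_\gamma$, and $\Pi\setminus\Omega\subset\operatorname{int}K_\gamma$.

For $\zeta\in\Omega$ and a monic polynomial $p$, define

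$$g_\zeta(z)=e^{-\mathrm i\gamma}\sum_{l=1}^k\frac{(\bar\zeta z)^l}{l},\qquad A_\zeta(p)=\sum_{p(\lambda)=0}\operatorname{Re}g_\zeta(\lambda)=\operatorname{Re}\Big(e^{-\mathrm i\gamma}\sum_{l=1}^k\frac{\bar\zeta^{\,l}s_l(p)}l\Big). \tag{3}$$

Summing a geometric series gives

$$g_\zeta'(z)=e^{-\mathrm i\gamma}\,\frac{z^k-1}{z-\zeta}. \tag{4}$$

The first lemma will locate the boundary roots of an extremal polynomial.

**Lemma 2.1.** *If $z\in K_\gamma\setminus\Omega$, then $\operatorname{Re}\big(e^{-\mathrm i\gamma}(z^k-1)\big)<0$.*

**Proof.** For $k=2$, write $z=e^{\mathrm i\gamma}(x+\mathrm iy)$ with $|x|\le\cos\gamma$. Then

$$\operatorname{Re}(e^{-\mathrm i\gamma}z^2)=\frac{x^2}{\cos\gamma}-(y+x\tan\gamma)^2\cos\gamma\le\cos\gamma,$$

with equality only for $z=\pm1$.

Let $k\ge3$. By symmetry and the strong maximum principle, it is enough to consider the side $z=e^{\mathrm i(\gamma+\varphi)}\cos\gamma/\cos\varphi$, $|\varphi|\le\pi/k$. On this side $\operatorname{Re}(e^{-\mathrm i\gamma}z^k)$ equals $\chi(\varphi)$, where

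$$\chi(\varphi)=\cos^k\gamma\,\frac{\cos((k-1)\gamma+k\varphi)}{\cos^k\varphi},\qquad \chi'(\varphi)=-k\cos^k\gamma\,\frac{\sin((k-1)(\gamma+\varphi))}{\cos^{k+1}\varphi}.$$

At a critical point, $(k-1)(\gamma+\varphi)\in\{0,\pm\pi\}$. The value $0$ gives $z=1$ and $\chi=\cos\gamma$, while the values $\pm\pi$ give $\chi<0$.

The two endpoint values of $\chi$ are equal. They are less than $\chi(-\gamma)=\cos\gamma$, because $\chi$ is strictly increasing on $[-\pi/k,-\gamma]$ if $\gamma\ge0$ and strictly decreasing on $[-\gamma,\pi/k]$ if $\gamma\le0$. $\square$

The next lemma will bound multiplicities. For $\gamma=0$, the function it constructs is the harmonic extension of a normalized Fejér kernel, a standard tool for power sums (see, e.g., [10]). For $\gamma\neq0$ the positivity requires a different argument.

**Lemma 2.2.** *There are real numbers $\beta_\zeta$, $\zeta\in\Omega$, with $\sum_\zeta\beta_\zeta=0$ and $\beta_\zeta<0$ for $\zeta\ne1$, such that*

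$$L=\frac1k+\sum_{\zeta\in\Omega}\beta_\zeta\operatorname{Re}g_\zeta$$

*satisfies $L(1)=1$ and $L\ge0$ on $\Pi$.*

**Proof.** For $1\le l\le k-1$ and $\zeta\in\Omega$, set

$$c_l=\frac2k\cdot\frac{l(k-l)}{(k-l)e^{-\mathrm i\gamma}+le^{\mathrm i\gamma}},\qquad \phi_l=\frac{k-l}{k-l+le^{2\mathrm i\gamma}},\qquad\beta_\zeta=\frac1k\sum_{j=1}^{k-1}c_j\zeta^j.$$

The $\beta_\zeta$ sum to zero, and they are real since $c_{k-l}=\bar c_l$. Fourier inversion on $\Omega$ gives

$$L(z)=\frac1k+\frac2k\operatorname{Re}\sum_{l=1}^{k-1}\phi_lz^l.$$

Since $\phi_l+\bar\phi_{k-l}=1$, we have $L(\zeta)=\frac1k\sum_{l=0}^{k-1}\zeta^l$ on $\Omega$. Thus $L(1)=1$, and $L$ vanishes on the rest of $\Omega$. If $k=2$, then $\beta_{-1}=-1/(4\cos\gamma)$ and $L(z)=(1+z)/2$ on $\Pi=[-1,1]$, as required. We now assume $k\ge3$.

The derivative of $L$ at $z$ in the direction $\delta$ is $\operatorname{Re}(e^{-\mathrm i\gamma}U(z)\delta)$, where

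$$U(z)=\sum_{l=1}^{k-1}c_lz^{l-1},\qquad U(\zeta)=k\bar\zeta\beta_\zeta\quad(\zeta\in\Omega). \tag{5}$$

Put $\vartheta=\pi/k$ and $\zeta_j=e^{2\mathrm ij\vartheta}$. For $0\le j\le k-1$, let $S_j$ be the open segment from $\zeta_j$ to $\zeta_{j+1}$, and let

$$z_j(X)=\zeta_j\,\frac{1+e^{\mathrm i\vartheta}X}{1+e^{-\mathrm i\vartheta}X}.$$

This Möbius map takes the extended real axis to the unit circle, and the ray $\{e^{\mathrm i\vartheta}u\mid u>0\}$ to $S_j$. It takes the half-plane $\operatorname{Re}X>0$ to an open disk $\Delta_j$ whose boundary meets the unit circle orthogonally at $\zeta_j$ and $\zeta_{j+1}$. The disk $\Delta_j$ lies in the open sector between these two points, so the $k$ disks are disjoint.

Consider the nonzero polynomial

$$B_j(X)=\zeta_j(1+e^{-\mathrm i\vartheta}X)^{k-2}U(z_j(X))=\sum_{l=1}^{k-1}c_l\zeta_j^l(1+e^{\mathrm i\vartheta}X)^{l-1}(1+e^{-\mathrm i\vartheta}X)^{k-1-l}.$$

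For real $X$, the terms with indices $l$ and $k-l$ are conjugate. Hence $B_j=\sum_{l=0}^{k-2}b_{jl}X^l$ with real $b_{jl}$. The chain rule gives

$$\frac{d}{du}L\big(z_j(e^{\mathrm i\vartheta}u)\big)=-\frac{2\sin\vartheta}{(1+u)^k}\sum_{l=0}^{k-2}b_{jl}\sin\big((l+1)\vartheta-\gamma\big)u^l. \tag{6}$$

Every sine in (6) is positive, because $|\gamma|<\vartheta$.

Let $1\le j\le k-2$. Then $L$ vanishes at both ends of $S_j$, so Rolle's theorem and (6) show that the coefficients of $B_j$ change sign. A real polynomial with all its zeros in $\operatorname{Re}X\le0$ has no such sign change. Therefore $U$ has a zero in $\Delta_j$.

As $\deg U\le k-2$, it follows that $U$ has one simple zero in each of $\Delta_1,\dots,\Delta_{k-2}$ and no others. Since $B_j$ is real, the zero in $\Delta_j$ corresponds to a real $X$. Thus all zeros of $U$ lie on the unit circle, and none lies in $\Omega$.

Consequently every $B_j$ has only real zeros. Exactly one of them is positive if $1\le j\le k-2$, and none is positive if $j\in\{0,k-1\}$. Descartes' rule is exact for polynomials with only real zeros, so the coefficients of $B_j$ have one sign change in the first case and none in the second.

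Applying the rule to (6), we see that $L$ is strictly monotone, and hence positive, on $S_0$ and $S_{k-1}$. Along each other $S_j$ it has at most one critical point, and hence no zero.

By (2) and (5), the derivative of $L$ at $\zeta\in\Omega$ toward either neighboring vertex is nonzero and has the sign of $-\beta_\zeta$. For $1\le j\le k-1$, positivity on $S_{j-1}$ therefore implies $\beta_{\zeta_j}<0$, and this implies positivity on $S_j$. By induction, $\beta_\zeta<0$ for all $\zeta\neq1$, and $L\ge0$ on the boundary of $\Pi$. The minimum principle finishes the proof. $\square$

Given a probability vector $w=(w_\zeta)_{\zeta\in\Omega}$, define the monic polynomial

$$\Psi_w(z)=\sum_{\zeta\in\Omega}w_\zeta\frac{z^k-1}{z-\zeta}=\sum_{l=0}^{k-1}x_lz^{k-1-l},\qquad x_l=\sum_{\zeta\in\Omega}w_\zeta\zeta^l. \tag{7}$$

Its roots lie in $\Pi$, by the usual proof of the Gauss–Lucas theorem: a root $z\notin\Omega$ satisfies $\sum_\zeta w_\zeta(z-\zeta)/|z-\zeta|^2=0$.

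**Lemma 2.3.** *If $A_\zeta(\Psi_w)$ does not depend on $\zeta\in\Omega$, then $\Psi_w=z^{k-1}$.*

**Proof.** Let $x=(x_l)_{l=1}^{k-1}$ and $y=(s_l(\Psi_w)/l)_{l=1}^{k-1}$. The hypothesis and (3) give

$$0=\sum_{\zeta\in\Omega}\Big(w_\zeta-\frac1k\Big)A_\zeta(\Psi_w)=\operatorname{Re}(e^{-\mathrm i\gamma}x^*y). \tag{8}$$

Put $Q(z)=\sum_{l=0}^{k-1}x_lz^l=\prod_{\Psi_w(\lambda)=0}(1-\lambda z)$. Near the origin,

$$-\sum_{l\ge1}\frac{s_l(\Psi_w)}lz^l=\log Q(z)=\int_0^1\frac{Q(z)-1}{1-\tau+\tau Q(z)}\,d\tau.$$

Let $N$ be the nilpotent shift on $\mathbb C^{k-1}$ that represents multiplication by $z$, modulo $z^k$, in the basis $z,\dots,z^{k-1}$. Comparing coefficients yields

$$y=-\int_0^1M_\tau^{-1}x\,d\tau,\qquad M_\tau=(1-\tau)I+\tau Q(N)=(1-\tau)I+\tau\sum_{\zeta\in\Omega}w_\zeta(I-\zeta N)^{-1}. \tag{9}$$

Let $\mathcal A$ be the set of matrices $M$ with $\operatorname{Re}(e^{\pm\mathrm i\gamma}u^*Mu)>0$ for both signs and all $u\neq0$. This set is convex and contains $I$. It is also closed under inversion, since $(Mu)^*M^{-1}(Mu)=\overline{u^*Mu}$.

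The largest eigenvalue of the path on $k-1$ vertices is $2\cos(\pi/k)$. This gives the well-known numerical radius bound (cf. [11])

$$|u^*Nu|\le\sum_{l=1}^{k-2}|u_l||u_{l+1}|\le\cos(\pi/k)\|u\|^2.$$

Since $\cos\gamma>\cos(\pi/k)$, each $I-\zeta N$ belongs to $\mathcal A$, and hence so does each $M_\tau^{-1}$. If $x\ne0$, then (9) gives $\operatorname{Re}(e^{-\mathrm i\gamma}x^*y)<0$, contrary to (8). $\square$

## 3. The lower bound

We first solve the max–min problem. No gap condition is imposed here.

**Theorem 3.1.** *Let $2\le k\le n$, $m=\lfloor n/k\rfloor$ and $|\gamma|<\pi/k$. If all roots of $p\in\mathcal M_1^n$ lie in $K_\gamma$, then*

$$\Phi(p):=\min_{\zeta\in\Omega}A_\zeta(p)\le m\cos\gamma,$$

*with equality if and only if $p=z^{n-km}(z^k-1)^m$.*

**Proof.** Roots at the origin do not affect $\Phi$, so we may multiply by a power of $z$ and assume $n=km+k-1$. Let $K=K_\gamma\cap\{|z|\le\rho\}$, where $\rho>1$ is arbitrary. Then $\Omega\subset\operatorname{bdry}K$ and $\Pi\setminus\Omega\subset\operatorname{int}K$.

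Let $p$ maximize $\Phi$ over the compact set of polynomials in $\mathcal M_1^n$ with all roots in $K$. It suffices to show that $p=z^{k-1}(z^k-1)^m$, for which $\Phi=m\cos\gamma$. Put $\mathcal I=\{\zeta\in\Omega\mid A_\zeta(p)=\Phi(p)\}$.

*Step 1: Multipliers.* Write $p=q\prod_{i=1}^b(z-\lambda_i)$, where the monic polynomial $q$ has its roots in $\operatorname{int}K$ and each $\lambda_i\in\operatorname{bdry}K$. Let the coefficients of $q$ vary in a small ball, and let each $\lambda_i$ vary in $K$. This is a convex set of feasible parameters, on which each $A_\zeta$ is smooth.

No feasible direction gives a positive derivative to every $A_\zeta$ with $\zeta\in\mathcal I$. The vectors of these derivatives thus form a convex set that contains $0$ and misses the open positive orthant. By separation, there is a probability vector $w$ supported on $\mathcal I$ such that $\sum_\zeta w_\zeta A_\zeta$ has a nonpositive derivative in every feasible direction. Set $g=\sum_\zeta w_\zeta g_\zeta$. By (4) and (7), $g'=e^{-\mathrm i\gamma}\Psi_w$.

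*Step 2: $q$ divides $\Psi_w$.* Let $\lambda$ be a root of $q$ of multiplicity $\nu$, and let $1\le j\le\nu$. For small $t\in\mathbb C$, replace $(z-\lambda)^\nu$ by $(z-\lambda)^{\nu-j}((z-\lambda)^j-t)$. This perturbation is affine in the coefficients of $q$, and it changes the sum of $g$ over the roots by

$$\frac{g^{(j)}(\lambda)}{(j-1)!}\,t+O(|t|^2).$$

Since the argument of $t$ is arbitrary, Step 1 gives $g^{(j)}(\lambda)=0$. Thus $q$ divides $\Psi_w$. In particular, $\deg q\le k-1$ and the roots of $q$ lie in $\Pi$.

*Step 3: Every boundary root lies in $\Omega$.* Suppose $\lambda\in\operatorname{bdry}K\setminus\Omega$ is a root of $p$. Then $\lambda\notin\Pi$, so $g'(\lambda)\ne0$. Moving $\lambda$ toward any $\zeta\in\Omega$ is feasible, whence $\operatorname{Re}(g'(\lambda)(\lambda-\zeta))\ge0$. Taking reciprocals and averaging gives

$$0\le\operatorname{Re}\sum_{\zeta\in\Omega}\frac{w_\zeta}{g'(\lambda)(\lambda-\zeta)}=\operatorname{Re}\frac1{e^{-\mathrm i\gamma}(\lambda^k-1)}.$$

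This contradicts Lemma 2.1. Hence $p=q\prod_{\zeta\in\Omega}(z-\zeta)^{n_\zeta}$ for some integers $n_\zeta\ge0$, and all roots of $p$ lie in $\Pi$.

*Step 4: If $n_\zeta>0$, then $\zeta\in\mathcal I$.* Move one copy of the root $\zeta$ to $\zeta(1-te^{\mathrm i\gamma})$, which lies in $K$ for small $t>0$. For $\xi\in\Omega\setminus\{\zeta\}$, formula (4) gives $g_\xi'(\zeta)=0$ and $g_\xi''(\zeta)=ke^{-\mathrm i\gamma}\bar\zeta/(\zeta-\xi)$. Therefore $A_\xi$ changes by

$$\frac{kt^2}2\operatorname{Re}\frac1{e^{-\mathrm i\gamma}(1-\bar\zeta\xi)}+O(t^3),$$

which is positive for small $t$, by (2). If $\zeta\notin\mathcal I$, this move increases $\Phi$, contrary to maximality.

*Step 5: $n_\zeta\le m$ for every $\zeta\in\Omega$.* By Step 4 we may assume $\zeta\in\mathcal I$. All roots lie in $\Pi$, and $g_\xi(\bar\zeta z)=g_{\zeta\xi}(z)$, so Lemma 2.2 gives

$$n_\zeta\le\sum_{p(\lambda)=0}L(\bar\zeta\lambda)=\frac nk+\sum_{\xi\ne1}\beta_\xi\big(A_{\zeta\xi}(p)-A_\zeta(p)\big)\le\frac nk<m+1.$$

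*Step 6: Conclusion.* By Steps 2 and 5,

$$km+k-1=\sum_{\zeta\in\Omega}n_\zeta+\deg q\le km+k-1.$$

Hence $n_\zeta=m$ for every $\zeta$, and $q=\Psi_w$. Since $q$ has no root on $\operatorname{bdry}K$, we have $k\bar\zeta w_\zeta=\Psi_w(\zeta)\ne0$ for all $\zeta\in\Omega$. Thus $\mathcal I=\Omega$, and $A_\zeta(\Psi_w)=\Phi(p)-m\cos\gamma$ does not depend on $\zeta$. By Lemma 2.3, $q=z^{k-1}$. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $1\le k\le n$, $m=\lfloor n/k\rfloor$ and $a\in\mathbb C$. If a convex $k$-symmetric set contains the roots of some $p\in\mathcal G^{n,k}(a)$, then it contains the roots of $z^k+a/m$. Consequently, (1) holds for every convex $k$-symmetric $f:\mathbb C\to\mathbb R\cup\{+\infty\}$, and the minimum is attained at*

$$p_a=z^{n-km}(z^k+a/m)^m. \tag{10}$$

**Proof.** If $k=1$, then $-a/n$ is the centroid of the roots, and both assertions follow.

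Let $k\ge2$, and let $C$ be the convex hull of the points $\zeta\lambda$ with $\zeta\in\Omega$ and $p(\lambda)=0$. We must show that $C$ contains the roots of $z^k+a/m$. Since $0\in C$, we may assume $a\ne0$. After multiplying all roots by a nonzero complex constant, we may further assume $a=-m$. Newton's identities then give $s_1=\dots=s_{k-1}=0$ and $s_k=km$. By (3), $\Phi(p)=m\cos\gamma$ for every $\gamma$.

Suppose $1\notin C$. By separation, there is $\gamma\in\mathbb R$ with

$$\max_{z\in C}\operatorname{Re}(e^{-\mathrm i\gamma}z)<\cos\gamma.$$

The left side is continuous and $2\pi/k$-periodic in $\gamma$. Reducing $\gamma$ modulo $2\pi/k$ to $[-\pi/k,\pi/k]$ does not decrease the right side, and a small perturbation then gives $|\gamma|<\pi/k$. Now $C\subset K_\gamma$, and the equality case of Theorem 3.1 gives $p(1)=0$, a contradiction. Thus $1\in C$, and $\Omega\subset C$ by symmetry.

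The lower bound in (1) follows by applying the first assertion to a sublevel set of $f$. The polynomial $p_a$ lies in $\mathcal G^{n,k}(a)$. It attains the bound, because convexity and symmetry imply $f(0)\le f(z)$ for all $z$. $\square$

**Remark 1.** Symmetry cannot be omitted. The polynomial $(z-1)^{n-1}(z+n-1)$ lies in $\mathcal G^{n,2}(-\binom n2)$, and its roots lie in the half-plane $\operatorname{Re}z\le1$. So for $k=2$ and arbitrary convex sets, the Gauss–Lucas constant $\binom n2$ is already optimal.

## 4. Subderivative and regular subdifferential

We now work at a minimizer $\lambda_0$ of the generator, under the following assumption.

**(H)** The function $f:\mathbb C\to\mathbb R$ is convex, and $f(\lambda_0+z)=f(\lambda_0)+H(z)+o(|z|^\alpha)$ as $z\to0$. Here $\alpha\ge1$, and $H$ is positively homogeneous of degree $\alpha$ and positive away from the origin.

Under (H), the point $\lambda_0$ is the unique minimizer of $f$. The function $H$ is convex, being a pointwise limit of convex functions, and we write $\mathbf H$ for the max root function it generates. If $\alpha>1$, then $\partial f(\lambda_0)=\{0\}$, and $p_0=(z-\lambda_0)^n$ is the only polynomial in $\mathcal M_1^n$ with a stationary active root.

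We identify a direction $v=\sum_{j=1}^n\omega_j(z-\lambda_0)^{n-j}$ with $(\omega_1,\dots,\omega_n)\in\mathbb C^n$. For $1\le k\le n$, define

$$D_k(v)=\liminf_{t\downarrow0,\ v'\to v}\frac{\mathbf f(p_0+tv')-\mathbf f(p_0)}{t^{\alpha/k}}.$$

**Theorem 4.1.** *Assume* (H)*, and let $1\le k\le n$. If $\omega_j\ne0$ for some $j>k$, then $D_k(v)=+\infty$. Otherwise,*

$$D_k(v)=\min\{\mathbf H(q)\mid q\in\mathcal G^{n,k}(\omega_k)\}, \tag{11}$$

*which is finite, and is positive when $\omega_k\neq0$. If $H$ is $k$-symmetric, this minimum equals $H\big(\sqrt[k]{-\omega_k/\lfloor n/k\rfloor}\big)$.*

**Proof.** We may take $\lambda_0=0$ and $f(0)=0$. There is $c>0$ with $H(z)\ge c|z|^\alpha$. Hence $\mathbf H$ has compact sublevel sets and vanishes only at $z^n$, and $\mathbf f(p)=(1+o(1))\mathbf H(p)$ as $p\to z^n$.

Divide the roots of $z^n+tv'$ by $t^{1/k}$. The resulting polynomial is

$$q_{t,v'}=z^n+\sum_{j=1}^nt^{1-j/k}\omega_j'z^{n-j},$$

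and the quotient defining $D_k(v)$ equals $(1+o(1))\mathbf H(q_{t,v'})$.

Suppose this quotient has a finite limit along a sequence with $t\downarrow0$ and $v'\to v$. Then a subsequence of $q_{t,v'}$ converges, and its limit lies in $\mathcal G^{n,k}(\omega_k)$. Moreover, $\omega_j'=O(t^{j/k-1})\to0$ for $j>k$. This proves the first assertion and the inequality $\ge$ in (11).

Conversely, suppose $\omega_j=0$ for $j>k$, and let $q\in\mathcal G^{n,k}(\omega_k)$ have coefficients $a_j$. Choose $\omega_j'=\omega_j$ for $j\le k$, and $\omega_j'=t^{j/k-1}a_j$ for $j>k$. Then $v'\to v$ and $q_{t,v'}\to q$, so $D_k(v)\le\mathbf H(q)$. The last assertion is Theorem 3.2. $\square$

When $\alpha=k$, the quantity $D_k$ is the subderivative.

**Theorem 4.2.** *Assume* (H) *with $\alpha=k\in\{1,\dots,n\}$, and suppose $H$ is $k$-symmetric. Then $\widehat H(\omega)=H(\sqrt[k]{-\omega})$ is sublinear, and*

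$$\mathrm d\mathbf f(p_0)(v)=\begin{cases}\widehat H(\omega_k)/\lfloor n/k\rfloor&\text{if }\omega_j=0\text{ for all }j>k,\\+\infty&\text{otherwise.}\end{cases}$$

*Moreover,*

$$\hat\partial\mathbf f(p_0)=\{0\}^{k-1}\times\frac{\partial\widehat H(0)}{\lfloor n/k\rfloor}\times\mathbb C^{n-k}.$$

**Proof.** The subderivative formula follows from Theorem 4.1 and homogeneity. The function $\widehat H$ is continuous, nonnegative and positively homogeneous of degree one. Applying (1) to $(z^k+a)(z^k+b)\in\mathcal G^{2k,k}(a+b)$ gives

$$\widehat H\big((a+b)/2\big)\le\max\{\widehat H(a),\widehat H(b)\}.$$

So $\{\widehat H\le1\}$ is convex, and its gauge $\widehat H$ is sublinear. The formula for $\hat\partial\mathbf f(p_0)$ now follows from the definition. $\square$

**Remark 2.** Let $n\ge2$. Suppose $f:\mathbb C\to\mathbb R$ is convex and twice continuously differentiable, with $f'(\lambda_0)=0$ and $f''(\lambda_0)$ positive definite. Theorem 4.2 applies with $k=2$ and gives

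$$\mathrm d\mathbf f(p_0)(v)=\frac{f''(\lambda_0;\sqrt{-\omega_2},\sqrt{-\omega_2})}{2\lfloor n/2\rfloor}\qquad\text{when }\omega_3=\dots=\omega_n=0.$$

Setting $f'(\lambda_0)=0$ in [3, formula (19)] gives the same numerator over $n$. That formula therefore remains valid at such points for even $n$ and fails for odd $n$. For $k\ge3$, Theorem 4.2 shows that the domain condition $\omega_3=\dots=\omega_n=0$ of [3, Theorem 3.1] fails as well.

Without symmetry, (11) still determines the growth of $\mathbf f$, but we do not have a closed form for the minimum.

## 5. Subdifferential regularity

No symmetry is needed in this section. We use the following case of [3, Theorem 5.1], which goes back to [1]. If $\ell(z)=c+\langle u,z\rangle$ with $u\ne0$, and $n\ge2$, then in Taylor coordinates at $\lambda$,

$$\hat\partial\boldsymbol\ell\big((z-\lambda)^n\big)=\{-u/n\}\times\{\theta\mid\langle\theta,u^2\rangle\le0\}\times\mathbb C^{n-2}. \tag{12}$$

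**Theorem 5.1.** *Let $n\ge2$, and assume* (H) *with $\alpha>1$. Then*

$$\partial\mathbf f(p_0)=\partial^\infty\mathbf f(p_0)=\{0\}\times\mathbb C^{n-1}, \tag{13}$$

*and $\mathbf f$ is subdifferentially regular at $p_0$ if and only if $\alpha<2$.*

**Proof.** Since $f$ is convex and $\partial f(\lambda_0)=\{0\}$, its Lipschitz constant on a disk about $\lambda_0$ tends to zero with the radius. Translating all roots of $p$ by $\delta$ produces $p-\delta p'+O(|\delta|^2)$. Hence

$$|\langle\mu,\delta p'\rangle|\le\eta(p)|\delta|\qquad\text{for all }\mu\in\hat\partial\mathbf f(p),\ \delta\in\mathbb C,$$

where $\eta(p)\to0$ as $p\to p_0$. Since $p'\to(n,0,\dots,0)$, every element of $\partial\mathbf f(p_0)$ or $\partial^\infty\mathbf f(p_0)$ has first coordinate zero.

Conversely, fix $\mu=(0,\mu_2,\dots,\mu_n)$, and choose $u$ with $|u|=1$ and $\langle\mu_2,u^2\rangle\le0$. For small $\varepsilon>0$, the function $f-\varepsilon\langle u,\cdot\rangle$ has a minimizer $\lambda_\varepsilon$, and $\lambda_\varepsilon\to\lambda_0$. The affine function $\ell(z)=f(\lambda_\varepsilon)+\varepsilon\langle u,z-\lambda_\varepsilon\rangle$ minorizes $f$. Thus $\boldsymbol\ell\le\mathbf f$, with equality at $(z-\lambda_\varepsilon)^n$. By (12), for every $\kappa>0$,

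$$(-\varepsilon u/n,\ \kappa\mu_2,\dots,\kappa\mu_n)\in\hat\partial\mathbf f\big((z-\lambda_\varepsilon)^n\big)$$

in Taylor coordinates at $\lambda_\varepsilon$. The change to coordinates at $\lambda_0$ tends to the identity as $\varepsilon\downarrow0$. Taking $\kappa=1$ gives $\mu\in\partial\mathbf f(p_0)$. Taking $\kappa=1/\varepsilon$ and multiplying by $\varepsilon$ gives $\mu\in\partial^\infty\mathbf f(p_0)$. This proves (13).

Suppose $\alpha<2$. If the last nonzero coordinate of $v$ has index $k\ge2$, then $D_k(v)>0$ and $\alpha/k<1$, so $\mathrm d\mathbf f(p_0)(v)=+\infty$. For every other $v$, the value $D_1(v)$ is finite and $\alpha>1$, so $\mathrm d\mathbf f(p_0)(v)=0$. Hence $\hat\partial\mathbf f(p_0)=\{0\}\times\mathbb C^{n-1}$, and (13) gives regularity.

Suppose $\alpha\ge2$, and take $v=(0,1,0,\dots,0)$. Then $\mathrm d\mathbf f(p_0)(v)\le D_2(v)<\infty$. So $\operatorname{Re}\mu_2$ is bounded above on $\hat\partial\mathbf f(p_0)$, whereas by (13) it is unbounded on $\partial\mathbf f(p_0)$. $\square$

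## 6. The radius mapping for gap polynomials

For the radius, Theorem 3.1 also gives uniqueness of the minimizer and an estimate that needs no gap.

**Theorem 6.1.** *Let $2\le k\le n$ and $m=\lfloor n/k\rfloor$.*

(i) *If $p\in\mathcal M_1^n$ and $\mathbf r(p)\le1$, then*

$$\frac{|s_k(p)|}k\le m+\sum_{l=1}^{k-1}\frac{|s_l(p)|}l.$$

(ii) *If $p\in\mathcal G^{n,k}(a)$, then $\mathbf r(p)\ge(|a|/m)^{1/k}$, with equality only for the polynomial $p_a$ in (10).*

(iii) *Every polynomial $1+z^k+b_{k+1}z^{k+1}+\dots+b_nz^n$ has a root in the disk $|z|\le m^{1/k}$. It has a root in the open disk unless it equals $(1+z^k/m)^m$.*

**Proof.** The closed unit disk lies in $K_0$. For (i), rotate the roots so that $s_k(p)\ge0$, and apply Theorem 3.1 with $\gamma=0$.

The inequality in (ii) is (1), and uniqueness is clear if $a=0$. Otherwise, rescale so that $a=-m$. A minimizer then has $\mathbf r(p)=1$ and $\Phi(p)=m$ for $\gamma=0$, so the equality case of Theorem 3.1 applies.

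Part (iii) is (ii) applied to the reversed polynomial $z^n+z^{n-k}+b_{k+1}z^{n-k-1}+\dots+b_n$. $\square$

Finally, suppose the last nonzero coordinate of $v$ has index $k\ge2$. Then [3, Theorem 7.2] or Theorem 4.2 can at most record that the first-order growth of $\mathbf r$ at $z^n$ in the direction $v$ is infinite. Theorem 4.1 with $H(z)=|z|$ gives the exact rate and constant:

$$\liminf_{t\downarrow0,\ v'\to v}\frac{\mathbf r(z^n+tv')}{t^{1/k}}=\Big(\frac{|\omega_k|}{\lfloor n/k\rfloor}\Big)^{1/k}.$$
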